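# A sum rule for unmeasured confounding in calibrated sensitivity models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out calibrated sensitivity model assumes that the bias of an adjusted effect is at most $\Gamma$ times the largest change caused by dropping one covariate. We ask what the correct $\Gamma$ is when the covariates are $d$ conditionally independent, noisy measurements of a continuous confounder. For smooth measurement models, which may be unknown and may differ across covariates, the signed leave-one-out changes *add up* to the unmeasured confounding. The bias is typically of order $1/d$, and the sum recovers it to within $O(d^{-2})$. The correct $\Gamma$ then grows linearly in $d$, so a spurious effect looks more robust the more covariates are recorded. In a log-concave class we prove the sharp bound $\Gamma\ge d-1$ for every $d$. The sum rule tolerates unknown direct confounders if the largest changes are discarded. Leaving out up to $K$ covariates determines the average treatment effect to within $O(d^{-K-1})$, without smoothness of the outcome regression, and this rate is optimal. Under doubly robust conditions, a related estimator attains the efficiency bound of a study that observes the confounder.

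## 1 Introduction

Observational studies seldom record the variables that actually confound a comparison. They record test scores in place of ability, and income and housing in place of socioeconomic position. Adjusting for such covariates leaves some bias, and a sensitivity analysis needs a scale on which to judge it.

McClean, Branson and Kennedy (2024) supply such a scale with their calibrated sensitivity models. Let $\psi_*$ be the average treatment effect (ATE), $\psi$ the mean difference adjusted for all $d$ covariates, and $\psi_{-j}$ the same quantity without covariate $j$. Their effect differences model is
$$|\psi_*-\psi|\le\Gamma\max_j|\psi-\psi_{-j}|.\tag{1}$$
They show by example that $\Gamma=1$ can fail when the unmeasured confounder is exchangeable with a covariate, and they leave the choice of $\Gamma$ to subject-matter judgment.

We ask what the leave-one-out (LOO) differences in (1) say about the bias when the covariates are noisy measurements of the confounder. In simplified terms, the answer is the **sum rule**
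$$\psi_*-\psi\;\approx\;\sum_{j=1}^d(\psi-\psi_{-j}).\tag{2}$$
The numbers computed for calibration thus give both the sign and the size of the bias. The analyst does not need to know the dimension of the confounder or how any covariate depends on it.

We make three contributions. First, we prove (2) and deduce that the smallest valid $\Gamma$ in (1) is typically of order $d$. Recentering the model restores a bounded $\Gamma$. Second, we extend (2) to every order and prove a matching lower bound. This settles how accurately leave-$K$-out analyses determine the ATE. Third, we give conditions for $\sqrt n$-inference on the ATE when $d$ grows like an arbitrarily small power of the sample size $n$.

### 1.1 Structure of the paper

Section 2 gives the assumptions and reviews related work. Section 3 presents the sum rule and its consequences for $\Gamma$. Section 4 treats higher orders, and Section 5 treats estimation. Section 6 gives numerical illustrations, and Section 7 discusses where the rule fails. The proofs are in the supplementary materials.

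## 2 Setup and background

### 2.1 Notation

Let $[d]=\{1,\dots,d\}$ and $X_S=(X_j)_{j\in S}$. Write $S-j$ for $S\setminus\{j\}$, $\|\cdot\|_p$ for the $L_p$ norm, and $\mathbb P_n$ for a sample average. We write $R=O_L(a)$ if $\|R\|_p\le C_p\,a$ for every finite $p$. Constants, including those in the assumptions, never depend on $d$, $j$ or $S$.

### 2.2 Data, assumptions, and effect differences

We observe $(V,X_1,\dots,X_d,A,Y)$, where $A$ is a binary treatment and $Y$ an outcome. The $X_j$ are proxies for an unobserved $W\in\mathbb R^r$, with $r$ fixed. Each proxy may be discrete, continuous or a vector. The possibly empty vector $V$ holds ordinary covariates, which may affect every other variable directly.

Let $\pi_a(\cdot)=\mathbb P(A=a\mid\cdot)$, $\mu_a(\cdot)=\mathbb E(Y\mid A=a,\cdot)$ and $h_a(w,v)=\mathbb E(Y^a\mid W=w,V=v)$. Define
$$\psi_*=\mathbb E(Y^1-Y^0),\qquad \psi_S=\mathbb E\{\mu_1(V,X_S)-\mu_0(V,X_S)\},$$
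and put $\psi=\psi_{[d]}$, $\psi_{-j}=\psi_{[d]-j}$, $\Delta_j=\psi-\psi_{-j}$ and $M=\max_j|\Delta_j|$. The smallest parameter for which (1) holds is $\Gamma_*=|\psi_*-\psi|/M$.

**Assumption 1** (*Latent unconfoundedness*). $Y=Y^A$, $(Y^0,Y^1)\perp A\mid(W,V)$, $\varepsilon\le\pi_1(w,v)\le1-\varepsilon$ for some $\varepsilon>0$, and $\|Y^a\|_2\le C$.

**Assumption 2** (*Proxies*). Given $(W,V)$, the variables $X_1,\dots,X_d$ and $(A,Y^0,Y^1)$ are mutually independent.

Call a random function $F(w)$ *regular* if it is infinitely differentiable and, for each multi-index $\alpha\ne0$, there are a constant $c_\alpha$ and a random variable $G_\alpha=O_L(1)$ such that $|\partial^\alpha F(w)|\le G_\alpha e^{c_\alpha|w|}$ for all $w$.

**Assumption 3** (*Smoothness*). $e^{|W|}=O_L(1)$. The conditional densities $f(w\mid v)$ of $W$ and $p_j(x\mid w,v)$ of $X_j$ are positive. The functions $\log f(w\mid V)$, $\pi_1(w,V)$ and $\ell_j(w)=\log p_j(X_j\mid w,V)$ are regular.

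Let $I_j=\mathbb E\{\nabla\ell_j(W)\nabla\ell_j(W)^T\mid W,V\}$ be the Fisher information in proxy $j$, and let $J_S=\sum_{j\in S}I_j$.

**Definition 1.** A set $S$ is *informative* if $J_S^{-1}=O_L(d^{-1})$ and $W-\mathbb E(W\mid V,X_S)=O_L(d^{-1/2})$.

For example, let $W$ be Gaussian. Let each $X_j$ be either $N(\alpha_j+\lambda_j^TW,1)$ or Bernoulli with log-odds $\alpha_j+\lambda_j^TW$, with bounded coefficients. Then $S$ is informative whenever the smallest eigenvalue of $\sum_{j\in S}\lambda_j\lambda_j^T$ is at least $cd$ (Appendix B.5).

### 2.3 Related work

Cinelli and Hazlett (2020) and Chernozhukov et al. (2022) benchmark unmeasured confounding against observed covariates, with the multiple chosen by the analyst. Loh and Vansteelandt (2021) are closest in spirit to (2). They delete covariates in sequence and extrapolate the resulting estimates, assuming that stronger confounders are recorded first. Dalal et al. (2026) show, in a linear model with one proxy, that similar robustness values can conceal different biases. We know of no earlier result that gives the growth of $\Gamma_*$ in $d$, or the identity (2).

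Proxies can identify the ATE exactly under completeness conditions (Miao et al., 2018; Deaner, 2022), and recent work allows the valid proxies to be unknown (Rakshit et al., 2025; Jung, 2026). We assume no completeness, which fails for finitely many binary proxies of a continuous confounder. Feng (2026) recovers latent confounders from many proxies by local principal components. Our rules use only ordinary adjusted mean differences.

For identically distributed proxies, (2) is the jackknife of Quenouille (1956), applied to covariates rather than observations. Higher-order jackknives go back to Schucany et al. (1971). Hahn and Newey (2004), Dhaene and Jochmans (2015) and Higgins (2026) develop jackknives for panels with latent effects. Beyhum et al. (2026) obtain high-order corrections for average effects from a specified likelihood. Our rule of arbitrary order needs neither a specified likelihood nor homogeneity across measurements. Its proof uses posterior expansions, which are classical (Johnson, 1970) and have been derived by integration by parts before (Weng, 2010).

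## 3 The sum rule: statement and interpretation

### 3.1 Example: a null effect with a large robustness value

Let $W\sim\mathrm{Unif}(0,1)$. Given $W$, let $A$, $Y$ and $X_1,\dots,X_d$ be independent Bernoulli$(W)$ variables, with $Y^0=Y^1=Y$. This model lies outside Assumption 3, but it can be solved exactly. Laplace's rule of succession gives $\mu_a(X_S)=(1+a+\sum_{j\in S}X_j)/(|S|+3)$. Therefore
$$\psi_*=0,\qquad\psi=\frac1{d+3},\qquad\Delta_j=-\frac1{(d+2)(d+3)},\qquad\Gamma_*=d+2.$$
The robustness value of McClean et al. is the $\Gamma$ at which the bounds reach zero, namely $|\psi|/M$. Here it equals $d+2$, although treatment has no effect. One further exchangeable covariate would move $\psi$ by less than $M$. So $M$ is a good benchmark for the next measurement of $W$, but a poor one for $W$ itself.

### 3.2 The general result

**Theorem 1 (Sum rule).** *Suppose Assumptions 1–3 hold and every $S$ with $|S|\ge d-1$ is informative. Then*
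$$\psi_*-\psi=\sum_{j=1}^d\Delta_j+O(d^{-2})\qquad\text{and}\qquad M=O(d^{-2}).$$
*If $h_0(w,V)$ and $h_1(w,V)$ are regular, then also*
$$\psi-\psi_*=\mathbb E\left\{\nabla\pi_1^TJ_{[d]}^{-1}\left(\frac{\nabla h_1}{\pi_1}+\frac{\nabla h_0}{\pi_0}\right)\right\}+O(d^{-2}),\tag{3}$$
*where gradients are in $w$ and all functions are evaluated at $(W,V)$.*

Equation (3) gives the intuition. To first order, the bias is linear in the inverse of the total information $J$. Dropping proxy $j$ increases $J^{-1}$ by about $J^{-1}I_jJ^{-1}$, and these increments sum to $J^{-1}$ whatever the individual $I_j$ are. Equation (3) also shows that the bias has exact order $1/d$ unless its leading term cancels.

### 3.3 The correct sensitivity parameter

Besides (1), we consider the outcome model of McClean et al. with one covariate left out at a time. It asserts that $U_a\le\Gamma M_a$ for $a=0,1$, where
$$U_a=\|\mu_a(X)-\mathbb E(Y^a\mid A=1-a,X)\|_2^2,$$
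$$M_a=\frac1d\sum_j\|\mu_a(X_{-j})-\mathbb E\{\mu_a(X)\mid A=1-a,X_{-j}\}\|_2^2.$$

**Corollary 1 (Growth of the sensitivity parameter).** *In the setting of Theorem 1, suppose $V$ is empty and $|\psi_*-\psi|\ge c/d$ for some $c>0$. There are constants $c',C>0$ such that, for large $d$:*

1. *$c'd\le\Gamma_*\le d+C$;*
2. *if the proxies share one conditional distribution, then $|\Gamma_*-d|\le C$;*
3. *if $h_0$ and $h_1$ are regular, then the outcome model requires $\Gamma\ge c'd^2$.*

When $\psi_*=0$, the robustness value equals $\Gamma_*$ and therefore diverges. A robustness value comparable to the number of proxies is what confounding alone would produce.

The next result shows that the lower bound is not only asymptotic. It covers, for instance, a Gaussian confounder with logistic or probit treatment assignment.

**Theorem 2 (A sharp bound for every $d$).** *Suppose $V$ is empty, $r=1$, $Y=Y^A$, $(Y^0,Y^1)\perp A\mid W$, Assumption 2 holds, and*

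1. *$X_j\mid W\sim N(W,1/\tau_j)$;*
2. *$W$ has a log-concave density in each treatment arm, and $\pi_1(w)\in(0,1)$ is monotone;*
3. *$h_a(w)=\alpha_a+\beta_aw$ with $\beta_0\beta_1\ge0$.*

*Then, for all $d$ and $j$,*
$$|\psi_*-\psi|\ \ge\ \frac{\sum_{i\ne j}\tau_i}{\tau_j}\,|\Delta_j|,$$
*and the factor cannot be increased. In particular, with equally precise proxies and $M>0$, model (1) is false for every $\Gamma<d-1$.*

### 3.4 Recentering and trimming

Theorem 1 suggests keeping the scale $M$ and moving the center of the bounds.

**Calibrated sensitivity model** (*Recentered effect differences*).
$$\Big|\psi_*-\psi-\sum_j\Delta_j\Big|\le\Gamma M.\tag{4}$$

Under the conditions of Corollary 1, $M$ has exact order $d^{-2}$, so (4) holds with a $\Gamma$ that stays bounded as $d$ grows. In the example of Section 3.1, it holds with $\Gamma=2$ for every $d$.

So far the analyst has had to know which covariates are proxies. This is unnecessary when most of them are.

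**Corollary 2 (Unknown direct confounders).** *In the setting of Theorem 1, let $V$ have $s$ components. Compute the LOO differences for all $d+s$ covariates, discard the $m\ge s$ largest in absolute value, and let $T_m$ be the sum of the rest. Then*
$$\psi_*-\psi=T_m+O\{(m+1)d^{-2}\}.$$

The error is $o(1/d)$ whenever $m=o(d)$. The largest difference may belong to a direct confounder and say nothing about the remaining bias. The bias is instead recovered from the many small differences that a maximum ignores.

## 4 Partial identification from leave-$K$-out analyses

For a set function $F$, define $(DF)_S=\sum_{j\in S}(F_S-F_{S-j})$.

**Definition 2.** Let $\psi^{(0)}_S=\psi_S$, and define $\psi^{(k)}_S=\psi^{(k-1)}_S+k^{-1}(D\psi^{(k-1)})_S$. The *order-$K$ sum rule* is $\psi^{(K)}=\psi^{(K)}_{[d]}$.

This rule uses only analyses that omit at most $K$ proxies. For example, $\psi^{(1)}=\psi+\sum_j\Delta_j$ and
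$$\psi^{(2)}=\psi+2\sum_j\Delta_j+\sum_{i<j}(\psi-\psi_{-i}-\psi_{-j}+\psi_{-\{i,j\}}).$$

**Theorem 3 (Sum rules of every order).** *Fix $K\ge0$. Suppose Assumptions 1–3 hold and every $S$ with $|S|\ge d-K$ is informative. Then*
$$|\psi_*-\psi^{(K)}|\le C_K\,d^{-K-1}.$$

The coefficients of the rule are universal, and the outcome regressions need only be square integrable. The next result shows that the exponent is best possible.

**Theorem 4 (Matching lower bound).** *Fix $K\ge0$. For every $d>K$ there are two distributions satisfying the conditions of Theorem 3, with constants free of $d$, such that*

1. *under both, $\psi_S=0$ for all $S$ with $|S|\ge d-K$;*
2. *their ATEs are $\pm\prod_{i=0}^K(d+1-i)^{-1}$.*

Hence every function of the leave-at-most-$K$-out adjusted mean differences, linear or not, has worst-case error at least $(d+1)^{-K-1}$. This bound concerns those summaries only. Other features of the observed distribution may carry more information.

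## 5 Estimation and inference

The absolute coefficients of $\psi^{(K)}$ sum to order $d^K$, which can amplify errors in estimated nuisance functions. We therefore estimate a version with bounded total weight. It degrades the proxies by random deletion and then extrapolates, as SIMEX does with added noise (Cook and Stefanski, 1994).

Let $S_t$ contain each $j\in[d]$ independently with probability $t$. Let
$$\phi_S=\mu_1-\mu_0+\left(\frac A{\pi_1}-\frac{1-A}{\pi_0}\right)(Y-\mu_A)$$
be the doubly robust score with covariates $(V,X_S)$. Let $\phi_*$ be the same score with covariates $(V,W)$.

**Definition 3.** For $k=1,\dots,K+1$, draw $B$ independent copies $S_{k1},\dots,S_{kB}$ of $S_{1/k}$, independently of the data. With nuisance functions fitted on a sample independent of the $n$ iid evaluation observations, set
$$\widehat\psi=\sum_{k=1}^{K+1}(-1)^{k-1}\binom{K+1}{k}\frac1B\sum_{b=1}^B\mathbb P_n\widehat\phi_{S_{kb}}.$$

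Write $e^\pi_S=\|\widehat\pi_1-\pi_1\|_2$ and $e^\mu_S=\sum_a\|\widehat\mu_a-\mu_a\|_2$ for the nuisance errors with covariates $(V,X_S)$.

**Theorem 5 (Oracle limit).** *Suppose Assumptions 1–3 hold, the law of $(W,V,A,Y^0,Y^1)$ is fixed, $Y$ is bounded, and every $S$ with $|S|\ge d/(K+2)$ is informative. Suppose also that*

1. *$d^{K+1}/\sqrt n\to\infty$ and $Bd^2/n\to\infty$;*
2. *the functions $\widehat\mu_a$ and $1/\widehat\pi_a$ are uniformly bounded;*
3. *averaged over the sampled sets, $e^\pi_S+e^\mu_S=o_{\mathbb P}(1)$ and $e^\pi_Se^\mu_S=o_{\mathbb P}(n^{-1/2})$.*

*Then*
$$\widehat\psi-\psi_*=(\mathbb P_n-\mathbb E)\phi_*+o_{\mathbb P}(n^{-1/2}).$$

The limiting variance is the efficiency bound of a study that observes $W$. The sample variance of the weighted score in Definition 3 estimates it consistently, so Wald intervals are valid. Ordinary adjustment is the case $K=0$ and requires $d\gg n^{1/2}$. The order-$K$ estimator requires only $d\gg n^{1/(2K+2)}$. Condition 3 is the usual product-rate condition. We assume it rather than derive it, and it is substantive when $d$ grows.

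## 6 Illustrations

In the example of Section 3.1, where $\psi_*=0$, Definition 2 gives
$$\psi^{(1)}=\frac2{(d+2)(d+3)},\qquad\psi^{(2)}=\frac2{(d+1)(d+2)(d+3)},\qquad\psi^{(3)}=0.$$

| $d$ | Robustness value | $\psi$ | $\psi^{(1)}$ | $\psi^{(2)}$ |
|---|---|---|---|---|
| 5 | 7 | 0.1250 | 0.0357 | 0.0060 |
| 10 | 12 | 0.0769 | 0.0128 | 0.0012 |
| 20 | 22 | 0.0435 | 0.0040 | 0.0002 |

The birthweight analysis of McClean et al. indicates the scale in real data. Their five largest absolute LOO differences total 149 g, or 4.1 times the maximum, and their estimate loses significance at $\Gamma\approx4$. The signs of the differences are not reported, and we do not claim that Assumption 2 holds there. The comparison shows only that passing from a maximum to a sum can be large enough to matter.

## 7 Discussion: limits of the sum rule

The structural assumptions cannot simply be dropped.

- **Dependent proxies.** If every proxy is recorded twice, all LOO differences vanish while the bias is unchanged. Proxies with dependent errors should be left out as a block.
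- **Exact measurements.** Suppose each proxy is independently missing with probability $q$ and otherwise equals $W$. Then $\psi_S-\psi_*=q^{|S|}(\psi_\emptyset-\psi_*)$, so $\Gamma_*=q/(1-q)$ is bounded. Model (1) suits this situation.
- **Discontinuous treatment assignment.** In the construction of Appendix B.4, take $g=1+\frac12\operatorname{sign}(w)$ and $h_1=\operatorname{sign}(w)$. Then $\psi_*-\psi=\pi^{-1}\arccos\{d/(d+1)\}$, and the sum recovers asymptotically half of it.

The constants in Theorems 1 and 3 depend on the latent model. When the proxies are jointly weak, the sum can fall well short of the bias, as the Gaussian example in Appendix B.3 shows for small $\sigma$. For moderate $d$, the rule is therefore best used to center a sensitivity analysis, as in (4).

Benchmarks based on explained variance obey the same rule. For regular $h_a$, the gain in explained outcome variance from observing $W$ equals the sum of the $d$ LOO gains, up to $O(d^{-2})$ (Appendix B.1). We have not treated the odds ratio model of McClean et al.

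# Supplementary Materials

Appendix A develops the expansion behind the sum rules. Appendix B proves the results in Sections 2–4, and Appendix C proves Theorem 5.

## A The expansion

### A.1 Reduction to posterior means

Suppose Assumptions 1–3 hold. We suppress $V$: every function of $w$ may depend on it, and conditioning on $W$ or $X_S$ includes conditioning on $V$.

Fix $a$, let $\mathbb Q$ be the law given $A=a$, and put $g_a(w)=\mathbb P(A=a)/\pi_a(w)$. This function is regular and takes values in $[\varepsilon,1/\varepsilon]$. By Assumption 2, $g_a(W)$ is the density of the law of $(W,V,X)$ with respect to its law under $\mathbb Q$. So $O_L$ bounds transfer between the two laws, and the distribution of $X$ given $W$ is the same under both. We work under $\mathbb Q$ in this appendix.

Given $S$, let $W'$ be a conditionally independent copy of $W$ given $X_S$, and put $\delta=W'-W$. Since $(W',X_S)$ has the law of $(W,X_S)$, we have $\delta=O_L(d^{-1/2})$ for informative $S$. Define
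$$b_S(g)=\mathbb E_{\mathbb Q}\{g(W')-g(W)\mid W\}.$$
Assumptions 1 and 2 give $\mu_a(X_S)=\mathbb E_{\mathbb Q}\{h_a(W)\mid X_S\}$. By exchangeability of $W$ and $W'$,
$$\mathbb E\mu_a(X_S)-\mathbb EY^a=\mathbb E_{\mathbb Q}\big[g_a(W)\{h_a(W')-h_a(W)\}\big]=\mathbb E_{\mathbb Q}\{h_a(W)\,b_S(g_a)\}.\tag{5}$$
Only $g_a$ will be expanded, which is why $h_a$ need not be smooth.

We also use the identities
$$\mathbb E\{\nabla\ell_j(W)\mid W\}=0,\qquad\mathbb E\{\nabla^2\ell_j(W)\mid W\}=-I_j.\tag{6}$$
To verify them, note that Assumption 3 makes $\int|\partial^\alpha p_j(x\mid w)|\,dx$ locally integrable in $w$ for $|\alpha|=1,2$. Integrating against smooth, compactly supported functions of $w$ and applying Fubini's theorem shows that $\int\partial^\alpha p_j(x\mid w)\,dx=0$ for almost every $w$. This is (6).

### A.2 Monomials and words

A *coefficient* is a function of $(W,V)$ that is $O_L(1)$ and does not depend on $S$. An *additive factor* is a set function $T_S=\sum_{j\in S}t_j$, where the $t_j$ are coefficients. A *monomial of order $k$* is a product of a coefficient, $u$ entries of $J_S^{-1}$ and $v$ additive factors, with $u-v=k$. On informative sets it is $O_L(d^{-k})$.

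For $\alpha\ne0$, let
$$\Lambda_\alpha=\sum_{j\in S}\mathbb E\{\partial^\alpha\ell_j(W)\mid W\},\qquad\Xi_\alpha=\sum_{j\in S}\partial^\alpha\ell_j(W)-\Lambda_\alpha.$$
Then $\Lambda_\alpha$ is an additive factor. The Marcinkiewicz–Zygmund inequality, applied given $W$, shows that $\Xi_\alpha=O_L(d^{1/2})$. Write $\Xi=\sum_{j\in S}\nabla\ell_j(W)$. By (6), its entries are the $\Xi_\alpha$ with $|\alpha|=1$.

A *word* is a product of a coefficient and finitely many factors from the table below. Its *weight* is the sum of the weights of those factors.

| Factor | $\delta_i$ | entry of $J_S^{-1}$ | $\Xi_\alpha$ | $\Lambda_\alpha$ |
|---|---|---|---|---|
| Weight | $1$ | $2$ | $-1$ | $-2$ |

By Hölder's inequality, a word of weight $m$ is $O_L(d^{-m/2})$ on informative sets. Every sum of words or monomials below has a number of terms bounded independently of $d$, and is given by the same formula for all $S$.

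**Lemma 1 (Expansion).** *Fix an integer $N\ge1$, and consider informative sets $S$. Up to $O_L(d^{-N})$, the conditional mean given $W$ of a word of weight $m\ge1$ is a sum of monomials of order at least $m/2$. Consequently, for regular $g$, $b_S(g)$ is a sum of monomials of order at least $1$, up to $O_L(d^{-N})$.*

*Proof.* **Step 1: solve for $\delta$.** Let $\ell_0=\log f+\log\pi_a$, which is regular. The gradient of the log density of $W'$ given $X_S$ is $\sigma(w)=\nabla\ell_0(w)+\sum_{j\in S}\nabla\ell_j(w)$. On the segment from $W$ to $W'$, each derivative of $\sigma$ is bounded by $O_L(d)\,e^{c(|W|+|W'|)}=O_L(d)$. Taylor's theorem gives
$$\sigma_i(W')=\sum_{|\alpha|\le2N}\frac{\delta^\alpha}{\alpha!}\left\{\partial^{\alpha+e_i}\ell_0(W)+\Xi_{\alpha+e_i}+\Lambda_{\alpha+e_i}\right\}+O_L(d^{1-N}),$$
where $e_i$ is the $i$th unit vector. By (6), $\Lambda_{e_i}=0$ and $\Lambda_{e_i+e_l}=-(J_S)_{il}$. Multiplying by $J_S^{-1}$ yields
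$$\delta=J_S^{-1}\{\Xi-\sigma(W')\}+(\text{words of weight}\ge2)+O_L(d^{-N}).\tag{7}$$
Indeed, the $\ell_0$ terms have weight $2+|\alpha|$. The remaining $\Xi$ terms have weight $1+|\alpha|$ with $|\alpha|\ge1$. The remaining $\Lambda$ terms have weight $|\alpha|\ge2$.

**Step 2: eliminate $\delta$.** Let $\mathbb E'$ denote expectation given $(W,X_S)$. Given these variables, a word $P$ is a polynomial in $W'$. Integration by parts gives
$$\mathbb E'\{\sigma_l(W')P\}=-\mathbb E'(\partial P/\partial\delta_l).$$
There is no boundary term, because the moment bounds make $P$ times the conditional density integrable almost surely, together with its gradient.

Let $\delta_iP$ be a word of weight $m\ge1$, so that $P=O_L(1)$. By (7),
$$\mathbb E'(\delta_iP)=\sum_l\mathbb E'\left\{(J_S^{-1})_{il}\left(\Xi_{e_l}P+\frac{\partial P}{\partial\delta_l}\right)\right\}+\mathbb E'(\text{words of weight}\ge m+1)+O_L(d^{-N}).\tag{8}$$
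The words in the first sum have weight $m$ and fewer factors of $\delta$ than $\delta_iP$.

Apply (8) repeatedly, moving words of weight at least $2N$ into the remainder. Each new word has either greater weight, or equal weight and fewer factors of $\delta$, so the process terminates. It leaves a sum of words of weight at least $m$ with no factor of $\delta$.

**Step 3: average over $X_S$.** Consider such a word with $u$ entries of $J_S^{-1}$, $v$ factors $\Lambda_\alpha$ and $q$ factors $\Xi_\alpha$. Then $2u-2v-q\ge m$.

Given $W$, the mean of the product of the $\Xi_\alpha$ is a sum, over partitions of these $q$ factors, of products of joint cumulants. Singleton blocks contribute zero, so each contributing partition has at most $q/2$ blocks. Cumulants add over independent summands, so each block contributes an additive factor. The result is a sum of monomials of order at least $u-v-q/2\ge m/2$.

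Finally, Taylor's theorem writes $g(W')-g(W)$ as a sum of words of weight at least $1$, up to $O_L(d^{-N})$. Orders are integers, so the claim about $b_S(g)$ follows. $\square$

**Lemma 2 (Discrete Euler identity).** *Let $\Phi$ be a monomial of order $k\ge1$, and suppose $S$ and all $S-j$ are informative. Then $\Phi_S-\Phi_{S-j}=O_L(d^{-k-1})$. For each $N$, $(D\Phi)_S+k\Phi_S$ is a sum of monomials of order at least $k+1$, up to $O_L(d^{-N})$.*

*Proof.* In $\Phi_{S-j}$, substitute $T_{S-j}=T_S-t_j$ for each additive factor. For each inverse, substitute
$$J_{S-j}^{-1}=\sum_{i=0}^{N}(J_S^{-1}I_j)^iJ_S^{-1}+(J_S^{-1}I_j)^{N+1}J_{S-j}^{-1}.$$
The last term is $O_L(d^{-N-2})$, so products containing it remain $O_L(d^{-N})$ after summation over $j$.

Expand the remaining product. A term with $m$ factors indexed by $j$ is a monomial of order $k+m$, free of $j$, times a product of $m$ coefficients indexed by $j$. The term with $m=0$ is $\Phi_S$, which proves the first claim.

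For $m\ge1$, summation over $j\in S$ turns the product of coefficients into an additive factor, and gives a monomial of order $k+m-1$. This order is at least $k+1$ when $m\ge2$.

For $m=1$, use $\sum_{j\in S}J_S^{-1}I_jJ_S^{-1}=J_S^{-1}$ and $\sum_{j\in S}t_j=T_S$. Each of the $u$ inverse factors contributes $\Phi_S$, and each of the $v$ additive factors contributes $-\Phi_S$. So these terms of $\sum_j(\Phi_{S-j}-\Phi_S)=-(D\Phi)_S$ total $k\Phi_S$. $\square$

**Proposition 1.** *Let $g$ be regular. Suppose every set obtained by deleting at most $K$ elements of $S$ is informative. Then*
$$\Big\{\prod_{k=1}^K(1+D/k)\,b(g)\Big\}_S=O_L(d^{-K-1}).$$

*Proof.* Take $N=2K+1$. We prove the following by induction on $i\le K$. On subsets of $S$ missing at most $K-i$ elements, $\prod_{k\le i}(1+D/k)\,b(g)$ is a sum of monomials of order at least $i+1$, plus $O_L(d^{i-N})$.

The case $i=0$ is Lemma 1. By Lemma 2, the operator $1+D/(i+1)$ maps every monomial of order at least $i+1$ to a sum of monomials of order at least $i+2$, up to $O_L(d^{-N})$. It multiplies the bound on the earlier remainder by at most $1+2d$. This proves the induction step. At $i=K$, both the monomials and the remainder are $O_L(d^{-K-1})$. $\square$

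## B Results in Sections 2–4

### B.1 Proofs of Theorems 3 and 1

The operator $D$ annihilates constants. Apply $\prod_{k\le K}(1+D/k)$ to (5), and use Proposition 1 and the Cauchy–Schwarz inequality in each treatment arm. This gives
$$\psi_S^{(K)}-\psi_*=O(d^{-K-1})\tag{9}$$
for every $S$ satisfying the hypothesis of Proposition 1. Taking $S=[d]$ proves Theorem 3.

The case $K=1$ is the first claim of Theorem 1. Lemma 1 with $N=2$ and the first claim of Lemma 2 give $b_{[d]}(g_a)-b_{[d]-j}(g_a)=O_L(d^{-2})$. So $M=O(d^{-2})$ by (5).

For (3), exchangeability rewrites (5) as
$$-\tfrac12\,\mathbb E_{\mathbb Q}\big[\{g_a(W')-g_a(W)\}\{h_a(W')-h_a(W)\}\big].$$
For regular $h_a$, the product inside equals $\nabla g_a^T\delta\delta^T\nabla h_a$, plus words of weight at least $3$, plus $O_L(d^{-2})$. By Lemma 1, words of weight at least $3$ have mean $O(d^{-2})$.

Two applications of (8) replace $\delta\delta^T$ by $J_S^{-1}+J_S^{-1}\Xi\,\Xi^TJ_S^{-1}$, with errors of the same two kinds. Since $\mathbb E(\Xi\,\Xi^T\mid W)=J_S$, expression (5) equals
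$$-\mathbb E_{\mathbb Q}(\nabla g_a^TJ_S^{-1}\nabla h_a)+O(d^{-2})=\mathbb E(\nabla\pi_a^TJ_S^{-1}\nabla h_a/\pi_a)+O(d^{-2}).$$
Subtracting the two arms and using $\nabla\pi_0=-\nabla\pi_1$ proves (3). $\square$

For the claim about explained variance in Section 7, note that
$$\mathbb E_{\mathbb Q}\{\mu_a(X_S)^2-h_a(W)^2\}=\mathbb E_{\mathbb Q}\{h_a(W)b_S(h_a)\}.$$
Apply Proposition 1 with $g=h_a$ and $K=1$, then average over $a$ with weights $\mathbb P(A=a)$.

### B.2 Proofs of Corollaries 1 and 2

*Corollary 1.* The bound $M\le Cd^{-2}$ gives $\Gamma_*\ge c'd$. The sum rule gives $|\psi_*-\psi|\le dM+Cd^{-2}$. Hence $M\ge c/(2d^2)$ for large $d$, and so $\Gamma_*\le d+2C/c$. For identically distributed proxies, $|\sum_j\Delta_j|=dM$, which gives part 2.

For part 3, Taylor's theorem and (8) with $P=1$ show that, for regular $g$,
$$\mathbb E_{\mathbb Q}\{g(W)\mid X_S\}=g(W)+\nabla g(W)^TJ_S^{-1}\Xi+O_L(d^{-1}).$$
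Deleting $j$ from $[d]$ changes $\Xi$ by $O_L(1)$ and $J_S^{-1}$ by $O_L(d^{-2})$. It therefore changes the right side by $O_L(d^{-1})$.

Apply this to $h_a$, and to $g_a$, whose conditional mean is $\mathbb P(A=a)/\pi_a(X_S)$. Both $R=\mu_a(X)-\mu_a(X_{-j})$ and $\pi_1(X)-\pi_1(X_{-j})$ are then $O_L(d^{-1})$. Since $\mathbb E(R\mid A=a,X_{-j})=0$,
$$\mathbb E(R\mid A=1-a,X_{-j})=\mathbb E\left[R\left\{\frac{\pi_{1-a}(X)}{\pi_{1-a}(X_{-j})}-\frac{\pi_a(X)}{\pi_a(X_{-j})}\right\}\,\middle|\,X_{-j}\right]=O_L(d^{-2}).$$
Thus $M_a=O(d^{-4})$. On the other hand,
$$\mathbb EY^a-\mathbb E\mu_a(X)=\mathbb E\big[\pi_{1-a}(X)\{\mathbb E(Y^a\mid A=1-a,X)-\mu_a(X)\}\big].$$
So $c/d\le U_0^{1/2}+U_1^{1/2}$, and $U_a\ge c^2/(4d^2)$ for some $a$. This proves part 3. $\square$

*Corollary 2.* Recall that $M$ is the maximum over the proxies. At most $s$ of the $d+s$ differences exceed $M$ in absolute value, so every retained difference is at most $M$ in absolute value. The sum $T_m$ differs from $\sum_j\Delta_j$ by at most $s$ retained terms and at most $m$ discarded proxy terms. Hence $|T_m-\sum_j\Delta_j|\le2mM$, and Theorem 1 applies. $\square$

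### B.3 Proof of Theorem 2

After changing the signs of $(W,X)$ and of the outcomes if necessary, we may assume that $\pi_1$ is nondecreasing and $\beta_0,\beta_1\ge0$. Put
$$\tau=\sum_i\tau_i,\qquad m_S^a=\mathbb E(W\mid A=a,X_S),\qquad B_S^a=(2a-1)\,\mathbb E(m_S^a-W).$$
Then $\psi_S-\psi_*=\beta_0B_S^0+\beta_1B_S^1$.

A density proportional to $e^{-\tau w^2/2}$ times a log-concave function has variance at most $1/\tau$ (Brascamp and Lieb, 1976). The density of $W$ given $(A=a,X)$ has this form. Differentiating under the integral gives
$$\partial m^a_{[d]}/\partial x_j=\tau_j\,\mathrm{Var}(W\mid A=a,X=x)\in[0,\tau_j/\tau].$$
Let $k(w,X_{-j})=\mathbb E(m^a_{[d]}\mid W=w,X_{-j})$. Since $X_j$ is $W$ plus independent noise, both $k$ and $(\tau_j/\tau)w-k$ are nondecreasing in $w$. The posterior means are Lipschitz in $x$, so all expectations below exist.

For a function $F=F(W,X_{-j})$, define
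$$L(F)=(2a-1)\,\mathbb E\{\mathbb E(F\mid A=a,X_{-j})-F\}=\mathbb E\left[\frac{\mathrm{cov}\{F,\pi_1(W)\mid X_{-j}\}}{\pi_a(X_{-j})}\right].$$
Two nondecreasing functions of one variable have nonnegative covariance. So $L(F)\ge0$ whenever $F$ is nondecreasing in $w$, and therefore $0\le L(k)\le(\tau_j/\tau)L(W)$.

By Assumption 2, $L(W)=B^a_{[d]-j}$ and $L(k)=B^a_{[d]-j}-B^a_{[d]}$. Weighting by $\beta_a$ and summing over $a$ gives
$$0\le\psi_{-j}-\psi\le(\tau_j/\tau)(\psi_{-j}-\psi_*),$$
which rearranges to the claim.

For sharpness, let $W\mid A=a\sim N(a,\sigma^2)$ and $h_a(w)=w$. Then $\psi_S-\psi_*=(1+\sigma^2\sum_{i\in S}\tau_i)^{-1}$, so
$$|\psi_*-\psi|/|\Delta_j|=(\sigma^{-2}+\tau-\tau_j)/\tau_j.$$
Letting $\sigma\to\infty$ completes the proof. $\square$

### B.4 Proof of Theorem 4

Let $g(w)=1+(\sin w+\cos w-e^{-1/2})/4$. This function is positive and has mean one under the standard normal density $\varphi$. Take $V$ empty, $f=g\varphi$, $\pi_1=1/(4g)$ and $X_j\mid W\sim N(W,1)$.

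Then $0.2<\pi_1<0.6$, $W\mid A=1\sim N(0,1)$ and $g_1=g$. Assumptions 2 and 3 hold. By Appendix B.5, sets with $|S|\ge d-K$ are informative, since $d-K\ge d/(K+1)$.

Let $Y^0=0$ and $Y^1=h_1(W)=\sum_{l=0}^{K+1}c_lH_l(W)$, where the $H_l$ are the monic Hermite polynomials for $\varphi$. Given $A=1$, the pair $(W,W')$ is standard bivariate normal with correlation $\rho_{|S|}=|S|/(|S|+1)$. Therefore $\mathbb E_{\mathbb Q}\{H_l(W')\mid W\}=\rho_{|S|}^lH_l(W)$, and (5) gives
$$\psi_S=\sum_lc_l\gamma_l\,\rho_{|S|}^l,\qquad\psi_*=\sum_lc_l\gamma_l,\qquad\text{where }\gamma_l=\int gH_l\,\varphi=\int g^{(l)}\varphi.$$
Here $\gamma_0=1$ and $|\gamma_l|=e^{-1/2}/4$ for $l\ge1$. We may therefore choose the $c_l$ so that
$$\sum_lc_l\gamma_l\,\rho^l=\pm\prod_{i=0}^K(\rho-\rho_{d-i})\qquad\text{for all }\rho.$$
These coefficients are bounded in terms of $K$ alone, so Assumption 1 holds uniformly in $d$. The polynomial vanishes at $\rho_d,\dots,\rho_{d-K}$. At $\rho=1$ it equals $\pm\prod_{i=0}^K(d+1-i)^{-1}$. $\square$

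### B.5 Informative sets in the factor model

Consider the example after Definition 1, with any $f$ satisfying Assumption 3. The functions $\ell_j$ are regular. The conditional variance of each $X_j$ given $W=w$ is at least $c'e^{-C|w|}$. So the smallest eigenvalue of $J_S(w)$ is at least $cc'de^{-C|w|}$, which gives $J_S^{-1}=O_L(d^{-1})$.

Let $T=\sum_{j\in S}\lambda_jX_j$ and $t(w)=\mathbb E(T\mid W=w)$. The Jacobian of $t$ is $J_S(w)$. For a conditionally independent copy $\widetilde W$ of $W$ given $X_S$, integration along the segment between them gives
$$cc'd\,e^{-C(|W|+|\widetilde W|)}|W-\widetilde W|\le|t(W)-t(\widetilde W)|\le|T-t(W)|+|T-t(\widetilde W)|.$$
The last two terms have the same distribution, and both are $O_L(d^{1/2})$. Thus $W-\widetilde W=O_L(d^{-1/2})$. Jensen's inequality gives the same bound for $W-\mathbb E(W\mid X_S)$. $\square$

## C Proofs for Section 5

Write $\omega_k=(-1)^{k-1}\binom{K+1}k$. These weights sum to one over $k=1,\dots,K+1$.

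**Lemma 3 (Random deletion).** *Under the conditions of Theorem 5,*
$$\sum_k\omega_k\,\mathbb E\psi_{S_{1/k}}=\psi_*+O(d^{-K-1}).$$

*Proof.* For $t\ge1/(K+1)$, Hoeffding's inequality gives $|S_t|\ge K+d/(K+2)$, except with probability $O(e^{-cd})$. On this event, (9) applies to $S_t$. Off it, $\psi^{(K)}_{S_t}=O(d^K)$, because all $\psi_S$ are bounded. So $\mathbb E\psi^{(K)}_{S_t}-\psi_*=O(d^{-K-1})$ uniformly over such $t$.

For any set function $F$, differentiating the polynomial $\mathbb EF_{S_t}$ gives the Margulis–Russo formula
$$t\,\partial_t\mathbb EF_{S_t}=\mathbb E(DF)_{S_t}.$$
Put $u(z)=\mathbb E\psi_{S_{1/z}}-\psi_*$. Then
$$\mathbb E\psi^{(K)}_{S_{1/z}}-\psi_*=\prod_{k=1}^K\Big(1-\frac{z\partial_z}k\Big)u(z)=\frac{(-1)^Kz^{K+1}}{K!}\,\partial_z^K\frac{u(z)}z,$$
where the second equality is checked on each power of $z$. Thus the $K$th derivative of $u(z)/z$ is $O(d^{-K-1})$ on $[1,K+1]$. Finally,
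$$\sum_{k=1}^{K+1}\omega_ku(k)=(K+1)\sum_{i=0}^K(-1)^i\binom Ki\frac{u(i+1)}{i+1}.$$
The last sum is a $K$th finite difference of $u(z)/z$ with unit step. It is bounded by the supremum of that derivative. $\square$

*Proof of Theorem 5.* Let $\langle F_S\rangle=\sum_k\omega_kB^{-1}\sum_bF_{S_{kb}}$. The total absolute weight in this average is less than $2^{K+1}$. Let $\mathbb P$ denote expectation given the training sample and the sampled sets. Then
$$\widehat\psi-\psi_*-(\mathbb P_n-\mathbb P)\phi_*=\big(\langle\psi_S\rangle-\psi_*\big)+\big\langle\mathbb P(\widehat\phi_S-\phi_S)\big\rangle+(\mathbb P_n-\mathbb P)\langle\widehat\phi_S-\phi_*\rangle.$$

The first term has mean $O(d^{-K-1})$ by Lemma 3. Its variance is $O\{(Bd^2)^{-1}\}$, because $\psi_S-\psi_*=O(1/d)$ on informative sets, while the other sets have exponentially small probability and bounded $\psi_S$. By condition 1, this term is $o_{\mathbb P}(n^{-1/2})$.

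For the second term, condition 2 gives the standard bound $|\mathbb P(\widehat\phi_S-\phi_S)|\le Ce_S^\pi e_S^\mu$ (Kennedy, 2022). By condition 3, this term is $o_{\mathbb P}(n^{-1/2})$.

For the third term, Chebyshev's inequality shows that it suffices to prove $\|\langle\widehat\phi_S-\phi_*\rangle\|_2=o_{\mathbb P}(1)$. Boundedness gives $\|\widehat\phi_S-\phi_S\|_2\le C(e_S^\pi+e_S^\mu)$. The scores are bounded, and the expected fraction of sampled sets that are not informative tends to zero. It remains to show that $\|\phi_S-\phi_*\|_2\to0$ uniformly over informative $S$.

If $F(w,v)$ is bounded and uniformly Lipschitz in $w$, then
$$\|F-\mathbb E_{\mathbb Q}(F\mid V,X_S)\|_2\le C_F\|\delta\|_2\to0.$$
Such functions are dense in $L_2(\mathbb Q)$, and conditional expectation is a contraction there. The convergence therefore holds for every fixed square-integrable $F$. Taking $F=h_a$ and $F=1/\pi_a$ shows that $\mu_a(V,X_S)\to h_a(W,V)$ and $1/\pi_a(V,X_S)\to1/\pi_a(W,V)$ in $L_2$, uniformly over informative $S$. All these functions are bounded, so $\phi_S\to\phi_*$ in the same sense.

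The bounded function $\langle\widehat\phi_S\rangle$ thus converges to $\phi_*$ in $L_2$, in probability. This proves the theorem, and also the consistency of the sample variance. $\square$
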